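\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}

\title{Decentralized Bayesian Learning with Nearly Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents, each holding part of a data set, wishes to sample from the joint posterior on $\R^d$. The guarantees for decentralized Langevin and Hamiltonian methods require a number of communication rounds polynomial in $d$ and in the inverse accuracy $1/\varepsilon$. The guarantee for decentralized Metropolis-adjusted Hamiltonian Monte Carlo deteriorates exponentially with the number of iterations. We give a constant step-size sampler whose entire trajectory coincides, with probability $1-\varepsilon$, with that of an unbiased centralized chain. No convexity is needed. Under a log-Sobolev inequality with condition number $\kappa$, on a network with spectral gap $1-\beta$, it reaches total variation error $\varepsilon$ from a cold start in $\kappa/\sqrt{1-\beta}$ rounds up to polylogarithmic factors, sending one vector per edge per round. Both $d$ and $1/\varepsilon$ enter only through logarithms, which is impossible for any simulation of a centralized sampler that aggregates one gradient per query. We also prove a lower bound that matches this number of rounds up to logarithmic factors.
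\end{abstract}

\section{Introduction}\label{s:intro}

A Bayesian learner reports a distribution over the parameters of a model, and for most models this distribution is accessible only through sampling. When the data are divided among $m$ agents, the posterior has the form
\begin{equation}\label{eq:prob}
\pi(\omega)\propto \pi_0(\omega)\prod_{i=1}^m p(\{X_i,Y_i\}\mid\omega)=e^{-U(\omega)},\qquad U=\sum_{i=1}^m U_i,\qquad \omega\in\R^d .
\end{equation}
Agent $i$ can evaluate only $U_i$ and can talk only to its neighbors in a graph. The local data sets may be very different from one another. We ask how much the agents must communicate before each of them holds a sample from $\pi$.

Most answers combine gossip averaging with an unadjusted discretization of a diffusion. Strongly convex potentials are treated in~\cite{K20,GGHZ}, and potentials satisfying a log-Sobolev inequality in~\cite{PBGG}. Later work removes the bias due to heterogeneity~\cite{EXTRA}, and covers time-varying networks~\cite{DIG} and constraints~\cite{IZ}. The discretization bias remains, so the step-size must shrink polynomially with the dimension and the accuracy. For example, DIGing-SGLD~\cite{DIG} reaches Wasserstein error $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations when every $U_i$ is strongly convex. With a central server, recent work brings the communication of federated Hamiltonian Monte Carlo (HMC) below order $\sqrt d$~\cite{LWLS}.

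Kungurtsev, Cobb, Javidi and Jalaian~\cite{KCJJ} proposed to keep the step-size $h$ constant and to correct the bias by a decentralized Metropolis test. Their main result couples their algorithm to centralized HMC, with an error bound of the form $h^3\tilde C^{2k}$, $\tilde C>1$, after $k$ iterations, and with $k$ gossip rounds in iteration $k$. Convergence of the decentralized chain itself is left open. Their approximate test does not preserve $\pi$. For one agent and $U(\omega)=\omega^2/2$, it accepts the proposal $(1-h^2)\omega+hp$ with probability $e^{-h^2(\omega^2+p^2)/2}$, and one step from $\pi$ changes the second moment by $-h^2(1-h^2)/(1+h^2)^2$. We therefore pursue their goal with a different algorithm.

A stronger competitor is obtained by running the best centralized sampler and computing each of its gradients by gossip. Under a log-Sobolev inequality with condition number $\kappa$, $\tilde O(\kappa d^{1/5})$ gradients give high accuracy~\cite{CCLZ}. At fixed condition number and accuracy, $d^{o(1)}$ gradients suffice~\cite{OAI,ZW}. This route cannot reach a polylogarithmic cost. Zhou and Suzuki~\cite{ZS} proved a super-polylogarithmic query lower bound for strongly convex potentials with $\kappa=2$, and Zou and Wang~\cite{ZW} raised it to $\exp(c\sqrt{\log d/\log\log d})$.

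In this paper we show that communication is not subject to this barrier. For a smooth potential, convex or not, $T$ iterations of our algorithm coincide with an unbiased centralized chain with probability $1-\varepsilon$. The number of rounds per iteration is polylogarithmic in $d$, $T$ and $1/\varepsilon$, and the consensus error is zero (Theorem~\ref{th:coupling}). Under a log-Sobolev inequality this gives an $\varepsilon$-accurate sample in $\tilde O(\kappa/\sqrt{1-\beta})$ rounds, where $1-\beta$ is the spectral gap of the network (Theorem~\ref{th:main}). To our knowledge, a bound polylogarithmic in $d$ with messages of length $d$ is new even for two agents and strongly convex potentials. The bound is optimal for the log-Sobolev class up to logarithmic factors (Theorem~\ref{th:lower}).

The method has three ingredients. First, the agents do not exchange gradients. A message holds one scalar for each of $d$ \emph{consecutive} coordinate updates of a Gibbs sampler, and these updates are computed together by Picard iteration. Picard iteration has been used to parallelize diffusions~\cite{SL,ACV} and single-site dynamics under a Dobrushin-type condition~\cite{LY}. The closest work is that of Grazzi and Zanella~\cite{GZ}, who apply it to gradient-free Metropolis chains. Their exact algorithm takes order $\sqrt d$ parallel rounds, the obstacle being the discontinuity of the acceptance test. Second, we remove this discontinuity by using the Metropolis threshold as a slice variable~\cite{Neal}. Third, we prove that the state of a Gibbs sweep in random order reveals little about which coordinate was updated last. This is the main new estimate. It makes the Picard iteration contract when only $\nabla U$ is Lipschitz, with no assumption on third derivatives or on the entries of the Hessian.

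\subsection{Background and Preliminaries}

The agents are the vertices of a connected undirected graph. The mixing matrix $\mathbf W$ is symmetric and doubly stochastic, and $\mathbf W_{ij}=0$ when $i\ne j$ are not neighbors. Let $\mathbf J=\mathbf 1\mathbf 1^T/m$.

\begin{assumption}\label{as:beta}
The quantity $\beta=\|\mathbf W-\mathbf J\|$ is less than $1$.
\end{assumption}

We set $\tau=\lceil(1-\beta)^{-1/2}\rceil$. In one \emph{round}, every agent sends one vector in $\R^d$ to its neighbors. We write $x[j\to s]$ for the vector $x$ with coordinate $j$ replaced by $s$, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for a random $Y$. Total variation distance and relative entropy are denoted by $\TV$ and $\KL$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Decentralized Slice-Adjusted Sampling}\label{s:alg}

The centralized chain that we reproduce is the proximal sampler~\cite{LST,CCSW}. It moves with a Gaussian momentum for time $h$, and then draws from the conditional law of the starting point given the end point:
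\begin{equation}\label{eq:central}
\begin{gathered}
\hat y^k=\hat\omega^{k-1}+hp^k,\quad p^k\sim\mathcal N(0,I),\qquad \hat\omega^k\sim\pi_{\hat y^k},\\
\pi_y(\omega)\propto \exp\Big(-U(\omega)-\frac{\|\omega-y\|^2}{2h^2}\Big).
\end{gathered}
\end{equation}
This chain is reversible with respect to $\pi$ for every $h$. In the variable $x=(\omega-y)/h$, the law $\pi_y$ becomes
\begin{equation}\label{eq:nu}
\nu(x)\propto e^{-\|x\|^2/2-V(x)},\qquad V=\sum_i V_i,\qquad V_i(x)=U_i(y+hx).
\end{equation}
If $\nabla U$ is $L$-Lipschitz, then $\nabla V$ is $\theta$-Lipschitz with $\theta=Lh^2$. We describe the two tools used to sample from $\nu$, and then the algorithm. Throughout, $n$ is an integer of logarithmic size with $4^n>m$.

\subsection{Sums over the Network}\label{s:sum}

We use Chebyshev acceleration, as in~\cite{Scaman}. Let $\mathsf T_\tau$ be the Chebyshev polynomial of degree $\tau$ and $\mathbf P=\mathsf T_\tau(\mathbf W/\beta)/\mathsf T_\tau(1/\beta)$, with $\mathbf P=\mathbf W$ if $\beta=0$. Applying $\mathbf P$ takes $\tau$ rounds. Since $\mathsf T_\tau(1+s)\ge1+\tau^2s$ for $s\geq 0$, we have $\|\mathbf P-\mathbf J\|\le1/2$. Hence $\|\mathbf P^{2n}-\mathbf J\|\le4^{-n}<1/m$. All entries of $\mathbf P^{2n}$ are therefore positive, and the graph has diameter at most $2n\tau$. Thus $2n\tau$ rounds of taking coordinatewise maxima with neighbors give every agent the coordinatewise maximum over the network.

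Given local vectors $g_1,\dots,g_m\in\R^d$, the routine $\textsc{Sum}$ applies $\mathbf P^{2n}$ to $(mg_i)_i$ and then takes this maximum. It uses $4n\tau$ rounds and returns \emph{the same} vector $g$ to all agents. Coordinate $t$ of the output depends only on coordinate $t$ of the inputs, and
\begin{equation}\label{eq:sum}
\Big|g_t-\sum_i g_{i,t}\Big|\le m^{3/2}4^{-n}\max_i|g_{i,t}| .
\end{equation}
Maxima also provide common randomness, since the $m$th power of the maximum of $m$ independent uniform variables is uniform. So $d$ common uniform variables cost $2n\tau$ rounds, and neither a leader nor a shared seed is needed.

\subsection{Rejection-Free Metropolis Adjustment}\label{s:slice}

Along a coordinate line, $\nu$ has a density $p\propto e^{-\phi}$ with $\phi'(s)=s+\psi(s)$, where $\psi$ is a partial derivative of $V$ and is $\theta$-Lipschitz. Draw $u$ uniformly from $(0,1)$ and put $E=-\log u$. A Metropolis test at $s$ accepts exactly those symmetric proposals that lie in $\{\phi\le\phi(s)+E\}$. For $\theta<1$ this set is an interval $[b^-,b^+]$. The \emph{slice step}~\cite{Neal} moves to
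\[
s'=wb^++(1-w)b^-,\qquad w\text{ uniform on }(0,1).
\]
If $s\sim p$, then conditionally on the level $\phi(s)+E$ the point $s$ is uniform on $[b^-,b^+]$. Hence $s'\sim p$.

Let $g(b)$ be the average of $\psi$ between $s$ and $b$. It is a divided difference of $V$, and so it is a sum of local divided differences. The equation $\phi(b)=\phi(s)+E$ reads $(b+g(b))^2=(s+g(b))^2+2E$. Thus $b^\pm$ is the fixed point of
\begin{equation}\label{eq:root}
b\longmapsto -g(b)\pm\sqrt{(s+g(b))^2+2E}.
\end{equation}
The right side is $2$-Lipschitz in the value $g(b)$, and $g$ is $\theta/2$-Lipschitz. So~\eqref{eq:root} is a contraction with factor $\theta$. Its value is never $s$, so the divided differences along the iteration are well defined.

\subsection{The Algorithm}

A \emph{sweep} updates the coordinates of $x$ once each, in a random order $j_1,\dots,j_d$. Update $t$ needs the results of the earlier updates. Algorithm~\ref{alg:main} replaces these results by guesses $z_1,\dots,z_{t-1}$, performs all $d$ updates at once, and takes the outcomes as the next guesses. We call this a \emph{pass}. All passes of a sweep use the same random numbers.

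The parameters are determined by one number $\ell$ and a small absolute constant $c_0$:
\begin{equation}\label{eq:param}
\theta=c_0\ell^{-2},\qquad h=\sqrt{\theta/L},\qquad n=\lceil50\ell\rceil,\qquad \sigma=e^{-3\ell}.
\end{equation}

\begin{algorithm}[ht]
\SetAlgoLined
\KwResult{Iterates $\omega^0,\dots,\omega^T$, held by every agent. All random draws are common.}
Draw $\omega^0\sim\mathcal N(0,I/L)$\;
\For{$k=1,\dots,T$}{
 Draw $p\sim\mathcal N(0,I)$ and set $y=\omega^{k-1}+hp$, $V_i=U_i(y+h\,\cdot)$, $x=0$\;
 \For{each of $n$ sweeps}{
  Draw a uniform permutation $(j_1,\dots,j_d)$ and uniform $u_{t,r},w_{t,r}\in(0,1)$ for $t\le d$, $r\le n$. Set $z=0$\;
  \For{each of $n$ passes, and for all $t=1,\dots,d$ simultaneously}{
   $x^{(t)}=x[j_1\to z_1]\cdots[j_{t-1}\to z_{t-1}]$ and $s_t=0$\;
   \For{$r=1,\dots,n$}{
    $b_t^\pm=s_t\pm1$\;
    \For{each of $n$ root iterations}{
     $g^\pm_{i,t}=\dfrac{V_i(x^{(t)}[j_t\to b_t^\pm])-V_i(x^{(t)}[j_t\to s_t])}{b_t^\pm-s_t}$ at agent $i$\;
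     $g^\pm=\textsc{Sum}(g_1^\pm,\dots,g_m^\pm)$\;
     $b_t^\pm=-g_t^\pm\pm\sqrt{(s_t+g_t^\pm)^2-2\log u_{t,r}}$\;
    }
    $s_t=w_{t,r}b_t^++(1-w_{t,r})b_t^-$\;
   }
   $z_t=s_t$\;
  }
  Set $x_{j_t}=z_t$ for all $t$\;
 }
 Draw $Z\sim\mathcal N(0,I)$ and set $\omega^k=y+h(x+\sigma Z)$\;
}
\caption{Decentralized slice-adjusted sampler}\label{alg:main}
\end{algorithm}

An iteration makes $2n^4$ calls to $\textsc{Sum}$ and draws $O(n^2)$ common vectors. It therefore takes $O(\tau\ell^5)$ rounds and $O(d\ell^4)$ evaluations of each $U_i$.

\section{Convergence Analysis}\label{s:conv}

As in~\cite{KCJJ}, the analysis proceeds through couplings. We couple the computed slice steps to exact ones, the computed sweeps to a stationary Gibbs sampler for $\nu$, and finally the iterates $\omega^k$ to the chain~\eqref{eq:central} started from $\hat\omega^0\sim\rho_0:=\mathcal N(0,I/L)$. The proofs are in Appendix~\ref{s:proofs}.

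\begin{assumption}\label{as:smooth}
Each $U_i$ is continuously differentiable, $e^{-U}$ is integrable, and $\nabla U$ is $L$-Lipschitz. For some $G\ge1$ and all $i$ and $\omega$,
\[
\|\nabla U_i(\omega)\|\le G\sqrt L\,(1+\sqrt L\|\omega\|).
\]
\end{assumption}

Only the sum $U$ has to have a Lipschitz gradient. Heterogeneity of the data is absorbed in $G$, which appears only inside logarithms.

The first result replaces the exponentially growing error of~\cite{KCJJ} by an arbitrarily small probability of making any error.

\begin{theorem}\label{th:coupling}
There are absolute constants $c_0,C_0$ with the following property. Let Assumptions~\ref{as:beta} and~\ref{as:smooth} hold, and let $T\geq1$, $\varepsilon\in(0,1/2)$, $K\ge\max\{1,\KL(\rho_0\|\pi)\}$ and
\[
\ell\ge C_0\log(dmGKT/\varepsilon).
\]
Then all agents in Algorithm~\ref{alg:main} hold the same iterates, and these can be coupled to the chain~\eqref{eq:central} so that
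\[
\Prob\big(\omega^k=\hat\omega^k\text{ for all }0\le k\le T\big)\ge1-\varepsilon .
\]
Each iteration takes $O(\tau\ell^5)$ rounds.
\end{theorem}

For a rate of convergence to $\pi$ we use a standard condition. It holds when $U$ is $\alpha$-strongly convex, and it survives bounded perturbations of $U$ with a smaller $\alpha$~\cite{BGL}.

\begin{assumption}\label{as:lsi}
For some $\alpha\in(0,L]$ and all smooth densities $\rho$,
\[
\KL(\rho\|\pi)\le\frac1{2\alpha}\E_\rho\|\nabla\log(\rho/\pi)\|^2 .
\]
We write $\kappa=L/\alpha$.
\end{assumption}

The next statement is our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:beta}, \ref{as:smooth} and~\ref{as:lsi} hold, and let $\varepsilon\in(0,1/2)$. Run Algorithm~\ref{alg:main} with $\ell=C_1\log(dmG\kappa/\varepsilon)$ and $T=\lceil\kappa\ell/\theta\rceil$, where $C_1$ is a sufficiently large absolute constant. Then $\TV(\Law(\omega^T),\pi)\le\varepsilon$. The total number of rounds is
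\[
O\Big(\frac{\kappa}{\sqrt{1-\beta}}\,\log^8\frac{dmG\kappa}{\varepsilon}\Big),
\]
and each agent evaluates its potential $O(\kappa d\ell^7)$ times. With a larger $C_1$ and a final projection onto a ball, the output is also within $\varepsilon/\sqrt L$ of $\pi$ in $2$-Wasserstein distance.
\end{theorem}

The proofs use only the properties of the network listed in Section~\ref{s:sum}. They therefore also apply to a deterministic time-varying sequence of doubly stochastic mixing matrices. In that case $\tau$, which replaces $(1-\beta)^{-1/2}$, is any integer such that every product of $\tau$ consecutive matrices is within $1/2$ of $\mathbf J$. These products take the place of $\mathbf P$.

Finally, the factor $\kappa/\sqrt{1-\beta}$ is necessary, even if messages may be arbitrarily long. Consider the path on $m$ vertices, with $\mathbf W$ equal to the identity minus a quarter of the graph Laplacian. Here $1-\beta=\sin^2(\pi/2m)\ge m^{-2}$.

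\begin{theorem}\label{th:lower}
There are absolute constants $c,C$ with the following property. Let $m\ge2$, $\kappa\ge C$, $Q\ge1$ and $d\ge C\kappa\log(\kappa Q)$. Consider a protocol on this path with shared randomness and messages of any size, in which agent $i$ accesses $U_i$ through at most $Q$ evaluations of $(U_i,\nabla U_i)$. Suppose that the output of a designated agent is within total variation distance $1/2$ of $\pi$ whenever Assumptions~\ref{as:smooth} and~\ref{as:lsi} hold with $L=1$, $\alpha=1/\kappa$ and $G=Cd^2$. Then the protocol needs at least
\[
c\kappa m\ge \frac{c\kappa}{\sqrt{1-\beta}}
\]
rounds in the worst case.
\end{theorem}

When $d$ is a large constant multiple of $\kappa\log(\kappa m)$, Algorithm~\ref{alg:main} is such a protocol, and the two bounds differ by a factor $O(\log^8(\kappa m))$. Zhou and Suzuki~\cite{ZS} proved that $\Omega(\kappa)$ \emph{queries} are needed under a log-Sobolev inequality. Theorem~\ref{th:lower} bounds the number of \emph{rounds}, and it allows a number of queries exponential in $d/\kappa$.

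\section{Examples}\label{s:ex}

We state what the theorems give in three settings. We report no numerical experiments.

\subsection{Logistic Regression}
Let agent $i$ hold a design matrix $A_i$ with $n_i$ rows, let $A$ be the stacked matrix, and take the prior $\mathcal N(0,I/\alpha)$. Theorem~\ref{th:main} applies with $\kappa=1+\|A\|^2/(4\alpha)$, however the rows and labels are distributed. Consecutive points $x^{(t)}$ differ in one coordinate, so each product $A_ix^{(t)}$ follows from the previous one in $O(n_i)$ operations. All $d$ entries of a message thus cost $O(n_id)$ operations, the cost of one dense local gradient. The local evaluations for the whole run cost as much as $O(\kappa\ell^7)$ such gradients.

\subsection{Bayesian Neural Networks}
Consider one hidden layer of $\tanh$ units with fixed output weights, a squared loss and a Gaussian prior. The negative log-likelihood is in general nonconvex, but it is bounded and has bounded first and second derivatives. Theorem~\ref{th:coupling} applies, and its cost per iteration does not involve a mixing time. Theorem~\ref{th:main} applies as well, although $\kappa$ may be exponential in the number of observations.

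\subsection{Parallel Gradient-Free Sampling}
For $m=1$, Theorem~\ref{th:main} gives a sampler with $\tilde O(\kappa)$ parallel rounds of $O(d)$ evaluations of $U$. The corresponding bound in~\cite[Corollary 2]{GZ} has order $\kappa\sqrt d$ rounds of $O(\sqrt d)$ evaluations, under strong convexity and a Hessian-Lipschitz condition. The number of rounds falls by a factor $\sqrt d$ and the total number of evaluations is unchanged, both up to logarithmic factors.

\section{Perspectives and Conclusion}

Under a log-Sobolev inequality, the worst-case number of rounds for decentralized sampling is $\kappa/\sqrt{1-\beta}$ up to logarithmic factors, and messages of length $d$ suffice. The result has limits. The step-size is constant during a run, but it depends logarithmically on the dimension, the horizon and the accuracy. The agents need exact values of their potentials, and for a general model they make $\tilde O(\kappa d)$ evaluations, which is more local work than gradient methods require. We have not optimized the constants or the exponent $8$.

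For strongly convex potentials Theorem~\ref{th:lower} does not apply. There, $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients suffice from a warm start~\cite{BPS,YGC}, so simulating those samplers takes fewer rounds than ours when $\kappa\gg\sqrt d$. We do not know whether $\tilde O(\sqrt{\kappa/(1-\beta)})$ rounds suffice in that case, as they do in optimization~\cite{Scaman}.

\appendix

\section{Proofs of Theoretical Results}\label{s:proofs}

By rescaling $\omega$ we assume $L=1$, so that $h=\sqrt\theta\le1$. Put $H=1+\log d$. We first fix $c_0\le1/200$ small, and then $C_0$ large. In particular $\ell\ge H$, and $e^\ell$ exceeds each of the fixed polynomials in $d,m,G,n$ that occur below, constants included.

We use three standard consequences of the Bakry--\'Emery criterion~\cite{BGL}. If $-\log p$ is $\frac12$-strongly convex, then
\begin{equation}\label{eq:facts}
\begin{gathered}
\KL(q\|p)\le\E_q\|\nabla\log(q/p)\|^2,\qquad \Var_p(f)\le2\,\E_p\|\nabla f\|^2,\\
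p(f-\E_pf>r)\le e^{-r^2/(4\lambda^2)}\quad\text{for $\lambda$-Lipschitz $f$ and $r>0$}.
\end{gathered}
\end{equation}
For $X\sim\nu$ as in~\eqref{eq:nu}, integration by parts gives $\E X=-\E\nabla V(X)$ and
\[
d=\E\langle X,X+\nabla V(X)\rangle\ge(1-\theta)\|X\|_2^2-\|\nabla V(0)\|\,\|X\|_2 .
\]
Therefore
\begin{equation}\label{eq:moment}
\E_\nu\|X\|^2\le C\big(d+\|\nabla U(y)\|^2\big).
\end{equation}

\subsection{Coupling Computed to Exact Slice Steps}

We use the notation of Section~\ref{s:slice}. It matters later that the perturbation in the next lemma is measured in $L^2(p)$ and not in the supremum norm.

\begin{lemma}\label{l:slice}
Let $\psi,\tilde\psi$ be $\theta$-Lipschitz with $\theta\le1/200$, and let $p$ be the density associated with $\psi$. Let $s_0\sim p$ be independent of the uniform variables $(u_r,w_r)_{r\le n}$, and let $s_1,\dots,s_n$ be the exact slice steps for $\psi$. Let $\tilde s_0=0$, and compute $\tilde s_1,\dots,\tilde s_n$ for $\tilde\psi$ as in Algorithm~\ref{alg:main}, with an error of at most $\zeta\le1$ in each average $g$. Assume that $\tilde s_r$ is a function of $(u_i,w_i)_{i\le r}$. Then
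\[
\|\tilde s_n-s_n\|_2\le C\Big(\|\psi-\tilde\psi\|_{L^2(p)}+\zeta+0.8^n(1+\|s_0\|_2)\Big).
\]
Moreover, all points $\tilde s_r$ and all root iterates have absolute value at most $2^{n+1}B$, where $B=2|\tilde\psi(0)|+2+\max_r\sqrt{-2\log u_r}$.
\end{lemma}

\begin{proof}
Put $\Delta=\|\psi-\tilde\psi\|_{L^2(p)}$ and consider one step, from $s\sim p$ and $\tilde s$. Let $b^\pm$ be the exact endpoints for $\psi$ at $s$. Let $\tilde b^\pm(v)$ be the exact endpoints for $\tilde\psi$ at a point $v$, with the same $E$.

\emph{Changing the function.} Let $D^\pm$ be the average of $|\psi-\tilde\psi|$ between $s$ and $b^\pm$. At $b^\pm$, the contractions~\eqref{eq:root} for $\psi$ and $\tilde\psi$ differ by at most $2D^\pm$. Hence $|\tilde b^\pm(s)-b^\pm|\le2D^\pm/(1-\theta)\le3D^\pm$. Given the level, $s$ is uniform on $[b^-,b^+]$. Hardy's inequality on this interval gives $\|D^\pm\|_2\le2\Delta$. The same conditioning gives $\E(b^+-b^-)^2\le12\Var(s)\le24$.

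\emph{Changing the starting point.} Let $\tilde\phi'(v)=v+\tilde\psi(v)$. Strong convexity and smoothness give
\[
2(1-\theta)(\tilde\phi-\min\tilde\phi)\le(\tilde\phi')^2\le2(1+\theta)(\tilde\phi-\min\tilde\phi).
\]
So the two derivatives $(\tilde b^\pm)'(v)=\tilde\phi'(v)/\tilde\phi'(\tilde b^\pm(v))$ are at most $\rho=\sqrt{(1+\theta)/(1-\theta)}$ in absolute value, and their product is nonpositive. The map $w\tilde b^++(1-w)\tilde b^-$ is therefore Lipschitz with constant $\rho\max\{w,1-w\}$. This constant is independent of $(s,\tilde s)$, and its $L^2$ norm is $\rho\sqrt{7/12}\le0.78$.

\emph{Computing the endpoints.} After $n$ root iterations, the distance to $\tilde b^\pm(\tilde s)$ is at most
\[
\theta^n|\tilde s\pm1-\tilde b^\pm(\tilde s)|+3\zeta\le\theta^n\big(1+3|\tilde s-s|+(b^+-b^-)+3D^\pm\big)+3\zeta .
\]
Adding the three contributions, we obtain
\[
\|\tilde s_r-s_r\|_2\le0.8\,\|\tilde s_{r-1}-s_{r-1}\|_2+13\Delta+6\theta^n+3\zeta ,
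\]
and the first claim follows by iteration.

A root iteration at $\tilde s$ sends $b$ to a point of absolute value at most $|\tilde s|+2\theta\max\{|\tilde s|,|b|\}+B$. By induction, all root iterates of that step, and hence the next point, are bounded by $2(|\tilde s|+B)$. This gives the second claim.
\end{proof}

\subsection{Hiding the Last Coordinate of a Sweep}

Let $F:\R^d\to\R^d$ be $\frac12$-Lipschitz. It need not be a gradient. Define a density $p_j(\cdot\mid x)$ on $\R$ by
\[
\partial_s\log p_j(s\mid x)=-s-F_j(x[j\to s]).
\]
It satisfies~\eqref{eq:facts}. The \emph{$F$-sweep} from $(X_0,R_0)$, where $R_0\subseteq\{1,\dots,d\}$, is the following Markov chain. At step $t\le|R_0|$, choose $j_t$ uniformly in $R_{t-1}$, draw $\xi_t\sim p_{j_t}(\cdot\mid X_{t-1})$, and set
\[
X_t=X_{t-1}[j_t\to\xi_t],\qquad R_t=R_{t-1}\setminus\{j_t\}.
\]
For $F=\nabla V$, these are Gibbs updates for $\nu$. A \emph{test field} is a measurable map $a(x,R)\in\R^d$ with $\|a(x,R)\|\le1$ everywhere.

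If $F=0$, then given $(X_t,R_t)$ the index $j_t$ is uniform among the $t$ updated coordinates, and so $\E\,a_{j_t}(X_t,R_t)^2\le1/t$. We show that this persists under weak interactions.

\begin{lemma}\label{l:hide}
There is an absolute $c_1>0$ with the following property. Let $\lambda>0$ with $\lambda^2\le c_1H^{-3}$. Suppose that $\|F(x)-v\|_\infty\le\lambda$ for a fixed $v$ and all $x$, and that $\|F(x)-F(x')\|\le\lambda$ whenever $x$ and $x'$ differ in one coordinate. Then, for every starting pair, every $1\le t\le|R_0|$ and every test field $a$,
\[
\E\,a_{j_t}(X_t,R_t)^2\le160/t .
\]
\end{lemma}

\begin{proof}
After a translation we may assume $v=0$. We use induction on $t$, for all starting pairs and test fields at once. The case $t=1$ is trivial. Assume the claim for all smaller values of $t$.

\emph{Step 1: one coordinate has little effect on a shorter sweep.} Fix $x$, $R$, $j\notin R$, $b\in\R$ and $k<t$ with $k\le|R|$. Let $P$ and $P'$ be the laws of $(j_s,\xi_s)_{s\le k}$ for the sweeps from $(x,R)$ and $(x[j\to b],R)$. We claim that
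\begin{equation}\label{eq:lr}
P\big(dP/dP'>e\big)\le1/d .
\end{equation}
We work under $P$. We have $\log(dP/dP')=\sum_{s\le k}\Lambda_s(\xi_s)$, where
\[
\Lambda_s(\xi)=\log\frac{p_{j_s}(\xi\mid X_{s-1})}{p_{j_s}(\xi\mid X_{s-1}[j\to b])}.
\]
Put $A(z)=F(z[j\to b])-F(z)$, so that $\|A\|\le\lambda$. Then $\Lambda_s'(\xi)=A_{j_s}(X_{s-1}[j_s\to\xi])$. Let $\E_s$ denote expectation given the first $s-1$ steps and $j_s$. Define
\[
v_s=\E_sA_{j_s}(X_s)^2\le\lambda^2,\qquad S=\sum_{s\le k}v_s,\qquad D_s=\Lambda_s(\xi_s)-\E_s\Lambda_s(\xi_s).
\]
By~\eqref{eq:facts}, $\E_s\Lambda_s(\xi_s)\le v_s$, $\E_sD_s^2\le2v_s$ and $P(D_s>r)\le e^{-r^2/(4\lambda^2)}$.

We bound $S$ by Khasminskii's argument. By the Markov property and the induction hypothesis for the test field $A/\lambda$, the conditional expectation of $\sum_{s>r}v_s$ given the first $r$ steps is at most $\mu:=160H\lambda^2$. Divide time into stages, ending a stage when the sum of its $v_s$ first exceeds $2\mu$. By Markov's inequality, each stage is completed with conditional probability at most $1/2$. Each stage contributes at most $3\mu$. Hence $P(S>3\mu i)\le2^{-i}$. Taking $i=\lceil\log_2(3d)\rceil\le3H$ gives
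\[
P(S>9H\mu)\le1/(3d).
\]

Next we use Freedman's exponential supermartingale. Let $\gamma=8H$ and $\bar D_s=\min\{D_s,1/\gamma\}$. Since $e^z\le1+z+z^2$ for $z\le1$, we have $\E_se^{\gamma\bar D_s}\le e^{2\gamma^2v_s}$. Thus $\exp(\gamma\sum_s\bar D_s-2\gamma^2S)$ has expectation at most $1$. Outside an event of probability $1/(3d)$,
\[
\sum_s\bar D_s\le2\gamma S+\frac{\log(3d)}\gamma\le16HS+\frac14 .
\]
For small $c_1$, the probability that $\bar D_s\ne D_s$ for some $s$ is at most $de^{-H/(256c_1)}\le1/(3d)$. Outside the three exceptional events,
\[
\log(dP/dP')\le17HS+\tfrac14\le17\cdot9\cdot160\,c_1+\tfrac14\le1 .
\]
This proves~\eqref{eq:lr}.

\emph{Step 2: each update is nearly Gaussian.} Let $\varphi$ be the standard normal density and $Z\sim\varphi$. We have $p_j(s\mid x)=\varphi(s)e^{-f(s)}/\E e^{-f(Z)}$ with $|f(s)|\le\lambda|s|$. The denominator lies in $[e^{-\lambda},e^{2\lambda}]$. Hence, for small $c_1$ and all $j$ and $x$,
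\begin{equation}\label{eq:gauss}
\begin{gathered}
e^{-2}\le \frac{p_j(s\mid x)}{\varphi(s)}\le e^2\quad\text{for }|s|\le1/\lambda,\\
\int_{|s|>1/\lambda}p_j(s\mid x)\,ds\le Ce^{-1/(4\lambda^2)}\le\frac1d .
\end{gathered}
\end{equation}

\emph{Step 3: moving the last update to an earlier position.} Fix $1\le i<t$ and condition on the first $i-1$ steps, which lead to a pair $(x,R)$. For $j\in R$, let $P_{j,b}$ be the law of the first $t-i$ steps $\eta$ of the sweep from $(x[j\to b],R\setminus\{j\})$. Let $Y(\eta)$ be the result of applying the updates $\eta$ to $x$. Let $R(\eta)$ be the set of coordinates of $R\setminus\{j\}$ that $\eta$ does not visit. Put
\[
q(j,b,\eta)=a_j\big(Y(\eta)[j\to b],R(\eta)\big)^2\in[0,1].
\]
Conditioning on $j_t=j$ in the first line below, and on $j_i=j$ in the second, gives
\begin{align*}
\E\,a_{j_t}(X_t,R_t)^2&=\frac1{|R|}\sum_{j\in R}\iint q(j,b,\eta)\,p_j(b\mid Y(\eta))\,P_{j,x_j}(d\eta)\,db,\\
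\E\,a_{j_i}(X_t,R_t)^2&=\frac1{|R|}\sum_{j\in R}\iint q(j,b,\eta)\,p_j(b\mid x)\,P_{j,b}(d\eta)\,db .
\end{align*}
By~\eqref{eq:gauss}, the range $|b|>1/\lambda$ contributes at most $1/d$ to the first line. On the remaining range we use, in this order,
\[
p_j(b\mid Y(\eta))\le e^2\varphi(b),\qquad \int q\,dP_{j,x_j}\le e\int q\,dP_{j,b}+\frac1d,\qquad \varphi(b)\le e^2p_j(b\mid x).
\]
The middle inequality follows from~\eqref{eq:lr}. After removing the conditioning, we have
\[
\E\,a_{j_t}(X_t,R_t)^2\le e^5\,\E\,a_{j_i}(X_t,R_t)^2+(1+e^2)/d .
\]
This also holds for $i=t$. The indices $j_1,\dots,j_t$ are distinct, so $\sum_{i\le t}a_{j_i}(X_t,R_t)^2\le1$. Averaging over $i$ gives the bound $(e^5+e^2+1)/t\le160/t$.
\end{proof}

The field $\nabla V$ need not satisfy the hypotheses of Lemma~\ref{l:hide}. On almost all of the mass of $\nu$, however, it agrees with a field that does.

\begin{lemma}\label{l:regular}
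Let $F=\nabla V$ be $\theta$-Lipschitz, with $\theta=c_0\ell^{-2}$. There is a measurable set of pairs $(x,R)$, called \emph{regular}, with the following properties.
\begin{enumerate}
\item[(i)] The $F$-sweep from a regular pair satisfies $\E\,a_{j_t}(X_t,R_t)^2\le161/t$ for all $1\le t\le|R|$ and all test fields $a$.
\item[(ii)] If $X_0\sim\nu$ and $R_0=\{1,\dots,d\}$, then all pairs $(X_t,R_t)$ are regular with probability at least $1-e^{-4\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=\E_\nu F=-\E_\nu X$, $r=10\sqrt\ell$ and $\lambda=2r\theta$. Let $\Pi_1$ be the projection onto the cube $-v+[-r,r]^d$, and $\Pi_2$ the projection onto $v+[-\lambda,\lambda]^d$. The field $\bar F=\Pi_2\circ F\circ\Pi_1$ is $\theta$-Lipschitz. Changing one coordinate of its argument moves it by at most $2r\theta=\lambda$. Since $\lambda^2=400c_0^2\ell^{-3}$, Lemma~\ref{l:hide} applies to $\bar F$ when $c_0$ is small.

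Let $\mathcal K(x,R)$ be the relative entropy of the complete $F$-sweep from $(x,R)$ with respect to the complete $\bar F$-sweep from $(x,R)$. Call the pair regular if $\mathcal K(x,R)\le d^{-2}$. By Pinsker's inequality, the two sweeps are then within total variation distance $1/d\le1/t$. This proves (i).

Applying~\eqref{eq:facts} to each $X_j$ and each $F_j$ gives $\nu(F\ne\bar F)\le4de^{-r^2/4}$. Also $|F_j-\bar F_j|\le|F_j-v_j|+\lambda$ has fourth moment at most $C$ under $\nu$. By the Cauchy--Schwarz inequality,
\[
\E_\nu(F_j-\bar F_j)^2\le C\sqrt d\,e^{-r^2/8}.
\]
In (ii), each $X_t$ has law $\nu$ conditionally on the order of the updates. The chain rule for relative entropy and~\eqref{eq:facts} therefore give
\[
\E\,\mathcal K(X_s,R_s)\le\sum_{t>s}\E\big(F_{j_t}(X_t)-\bar F_{j_t}(X_t)\big)^2\le Cd^{3/2}e^{-r^2/8}.
\]
By Markov's inequality and a union bound, some pair fails to be regular with probability at most $Cd^{9/2}e^{-12\ell}\le e^{-4\ell}$.
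\end{proof}

\subsection{Coupling Computed to Exact Sweeps}

\begin{proposition}\label{p:step}
Consider one iteration of Algorithm~\ref{alg:main}, and condition on the past and on $y$. If $\|y\|\le e^\ell$, then the law of the new iterate is within total variation distance $e^{-\ell}$ of $\pi_y$.
\end{proposition}

\begin{proof}
Put $F=\nabla V$, $\zeta=e^{-7\ell}$ and $M=\E_\nu\|X\|^2$. Assumption~\ref{as:smooth} gives $\|\nabla U(y)\|\le e^{2\ell}$, so $M\le e^{5\ell}$ by~\eqref{eq:moment}.

We first analyze a \emph{corrected} run. In it, any output coordinate of $\textsc{Sum}$ that differs from the true sum by more than $\zeta$ is replaced by the true sum. Output coordinate $t$ still depends only on input coordinate $t$. Step 4 shows that corrections are unlikely to occur.

\emph{Step 1: the coupling.} Alongside the algorithm we run $n$ consecutive exact sweeps, started from an independent sample of $\nu$ and using the same permutations. Within a sweep, $\xi_t$ is generated as follows. Draw a point from $p_{j_t}(\cdot\mid X_{t-1})$ with fresh randomness, and apply to it $n$ exact slice steps driven by $(u_{t,r},w_{t,r})_{r\le n}$. Slice steps preserve this law. So $(X_t,R_t)$ is an $F$-sweep, and every sweep starts and ends with law $\nu$.

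Fix a sweep. Let $\mathcal F_t$ be generated by everything before this sweep and by all the randomness of its updates $1,\dots,t$. The exact sweep is Markov with respect to this filtration. By induction on the passes, every guess $z_t$ is $\mathcal F_t$-measurable, and every $x^{(t)}$ is $\mathcal F_{t-1}$-measurable.

Let $\chi_t$ be the indicator that all exact pairs so far are regular, including those of earlier sweeps and $(X_t,R_t)$ itself. It is $\mathcal F_t$-measurable and nonincreasing in $t$. For the starting point $x$ of the computed sweep and the current guesses $z$, set
\[
\delta=x-X_0,\qquad e_t=z_t-\xi_t,\qquad D=\E\big[\chi_0\|\delta\|^2\big],\qquad Q=\sum_{t=1}^d\E\big[\chi_{t-1}e_t^2\big].
\]

\emph{Step 2: a pass contracts.} Let $Q'$ be the value of $Q$ after one more pass. Conditionally on $\mathcal F_{t-1}$ and $j_t$, apply Lemma~\ref{l:slice} with
\[
\psi(s)=F_{j_t}(X_{t-1}[j_t\to s]),\qquad \tilde\psi(s)=F_{j_t}(x^{(t)}[j_t\to s]).
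\]
The conditional law of $\xi_t$ is the density $p$ of that lemma, and $\sum_t\E\xi_t^2=M$. With $B_t=\tilde\psi(\xi_t)-\psi(\xi_t)$, we get
\begin{equation}\label{eq:pass}
Q'\le C\sum_t\E[\chi_{t-1}B_t^2]+C\big(d\zeta^2+0.64^n(d+M)\big).
\end{equation}
The last term is at most $e^{-13\ell}$, because $0.64^n\le e^{-22\ell}$.

To bound $B_t$, we group the earlier errors by their age. Let $\delta_R$ be $\delta$ with the coordinates outside $R$ set to zero, and let $\mathbf e_j$ be the $j$th basis vector. For $0\le r<t$, define the $\mathcal F_r$-measurable field
\[
\Phi^r(X,R)=F\Big(X+\delta_R+\sum_{s\le r}e_s\mathbf e_{j_s}\Big).
\]
Then $B_t=\Phi^{t-1}_{j_t}(X_t,R_t)-F_{j_t}(X_t)$. With $r_k=\max\{t-2^k,0\}$,
\[
\Phi^{t-1}-F=(\Phi^0-F)+\sum_{k\ge0:\,2^k<t}\big(\Phi^{r_k}-\Phi^{r_{k+1}}\big).
\]
There are at most $2H$ terms. The first is $\mathcal F_0$-measurable and has norm at most $\theta\|\delta\|$ everywhere. The term with index $k$ is $\mathcal F_{r_k}$-measurable and has squared norm at most $\theta^2\sum_{r_{k+1}<s\le r_k}e_s^2$ everywhere.

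For the term with index $k$, we condition on $\mathcal F_{r_k}$ and apply Lemma~\ref{l:regular}(i) to the remaining $2^k$ steps. Since $\chi_{t-1}\le\chi_{r_k}\le\chi_{s-1}$ for $s\le r_k$, this yields
\[
\E\Big[\chi_{t-1}\big(\Phi^{r_k}-\Phi^{r_{k+1}}\big)_{j_t}(X_t,R_t)^2\Big]\le\frac{161\theta^2}{2^k}\sum_{r_{k+1}<s\le r_k}\E[\chi_{s-1}e_s^2].
\]
In this range $2^{-k}\le2/(t-s)$. In the same way, the first term contributes at most $161\theta^2D/t$. By the Cauchy--Schwarz inequality,
\[
\E[\chi_{t-1}B_t^2]\le322H\theta^2\Big(\frac Dt+2\sum_{s<t}\frac{\E[\chi_{s-1}e_s^2]}{t-s}\Big).
\]
The sum over $t$ is at most $644H^2\theta^2(D+Q)$. As $H\theta\le c_0$, for small $c_0$ the inequality~\eqref{eq:pass} becomes
\begin{equation}\label{eq:contract}
Q'\le\tfrac1{16}(D+Q)+e^{-13\ell}.
\end{equation}

\emph{Step 3: a sweep contracts.} The initial guess $z=0$ has $Q\le M$. By~\eqref{eq:contract}, after $n$ passes $Q\le D/15+2e^{-13\ell}$. The value of $D$ in the next sweep is at most this $Q$, and in the first sweep $D\le M$. Let $x^{\rm end}$ and $X^{\rm end}\sim\nu$ be the computed and exact points after $n$ sweeps. Let $\chi$ be the indicator that all exact pairs were regular. Then
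\begin{equation}\label{eq:end}
\E\big[\chi\|x^{\rm end}-X^{\rm end}\|^2\big]\le e^{-12\ell},\qquad \Prob(\chi=0)\le ne^{-4\ell}\le e^{-3\ell},
\end{equation}
where the second bound follows from Lemma~\ref{l:regular}(ii). All intermediate values of $D$ and $Q$ are at most $e^{6\ell}$.

\emph{Step 4: corrections are unlikely.} Apply Markov's inequality to the $O(n^2)$ error vectors and to the exact points at the ends of the sweeps. Together with~\eqref{eq:end}, this shows that with probability at least $1-e^{-2\ell}$, all vectors $x$ and $z$ of the corrected run have norm at most $2e^{5\ell}$ and all $-\log u_{t,r}$ are at most $e^\ell$. On this event $\|x^{(t)}\|\le4e^{5\ell}$, and the second part of Lemma~\ref{l:slice} applies with $B\le e^{6\ell}$. So all $s_t$ and $b_t^\pm$ are bounded by $2^{n+1}e^{6\ell}\le e^{42\ell}$.

Each $g^\pm_{i,t}$ is an average of a partial derivative of $V_i$ over a segment. Assumption~\ref{as:smooth} therefore bounds it by $e^{44\ell}$. By~\eqref{eq:sum}, every error of $\textsc{Sum}$ is at most $m^{3/2}4^{-n}e^{44\ell}\le\zeta$. On this event no correction is made, so the corrected and actual runs agree.

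\emph{Step 5: total variation.} The laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are within total variation distance $\|x-x'\|/\sigma$. By~\eqref{eq:end}, the laws of $x^{\rm end}+\sigma Z$ and $X^{\rm end}+\sigma Z$ are within $2e^{-3\ell}$. The gradient of $-\log\nu$ is $2$-Lipschitz and has mean zero under $\nu$. So the relative entropy of $\nu$ with respect to its translate by a vector $v$ is at most $\|v\|^2$. By Pinsker's inequality, the law of $X^{\rm end}+\sigma Z$ is within $\sigma\sqrt d\le e^{-2\ell}$ of $\nu$. Including Step 4, the total error is at most $2e^{-2\ell}+2e^{-3\ell}\le e^{-\ell}$.
\end{proof}

\subsection{Coupling the Decentralized to the Centralized Chain}

\begin{proof}[Proof of Theorem~\ref{th:coupling}]
The agents use the same random numbers and receive the same outputs from $\textsc{Sum}$, so their iterates agree. The rounds were counted in Section~\ref{s:alg}.

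We bound the centers $\hat y^k$ of the exact chain. Smoothness gives $U(\omega-v)\le U(\omega)-\langle\nabla U(\omega),v\rangle+\|v\|^2/2$. Integrating $e^{-U(\omega-v)}$ over $\omega$ shows that $\E_\pi e^{\langle\nabla U,v\rangle}\le e^{\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ gives $\E_\pi e^{\|\nabla U\|^2/4}\le2^{d/2}$. Since $\pi$ is invariant, $\KL(\Law(\hat\omega^k)\|\pi)\le K$ for all $k$. The variational formula for relative entropy now gives
\[
\E\|\nabla U(\hat\omega^k)\|^2\le4(K+d).
\]
Also $\|\nabla U(\hat y^k)\|\le\|\nabla U(\hat\omega^{k-1})\|+\|p^k\|$. By~\eqref{eq:moment}, $\|\hat\omega^k-\hat\omega^{k-1}\|_2\le C\sqrt{K+d}$. Hence $\|\hat y^k\|_2\le CT\sqrt{K+d}$ for $k\le T$.

Start the two chains at the same point. While they agree, give them the same momentum and couple the next iterates maximally. By Proposition~\ref{p:step}, they separate by time $T$ with probability at most
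\[
\sum_{k=1}^T\big(e^{-\ell}+\Prob(\|\hat y^k\|>e^\ell)\big)\le Te^{-\ell}+CT^3(K+d)e^{-2\ell}\le\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assumption~\ref{as:lsi} applied to $\rho_0$ gives
\[
\KL(\rho_0\|\pi)\le\frac\kappa2\,\E_{\rho_0}\|\nabla U(\omega)-\omega\|^2\le\kappa(m^2G^2+4d)=:K .
\]
We use the following result of Chen, Chewi, Salim and Wibisono~\cite[Theorem 3]{CCSW}. Under Assumption~\ref{as:lsi}, for every $h>0$ the chain~\eqref{eq:central} satisfies
\[
\KL(\Law(\hat\omega^k)\|\pi)\le(1+\alpha h^2)^{-2k}\,\KL(\rho_0\|\pi).
\]
Here $\alpha h^2=\theta/\kappa\le1$. By Pinsker's inequality, $\TV(\Law(\hat\omega^T),\pi)\le\sqrt Ke^{-\ell/2}\le\varepsilon/2$. Since $T=O(\kappa\ell^3)$, a large $C_1$ ensures $\ell\ge C_0\log(2dmGKT/\varepsilon)$. Theorem~\ref{th:coupling} with accuracy $\varepsilon/2$ completes the total variation bound. The costs are $T$ times those of one iteration.

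The log-Sobolev inequality implies Gaussian concentration and Talagrand's inequality $W_2^2(\rho_0,\pi)\le2\kappa K$~\cite{BGL}. Together they give $(\E_\pi\|\omega\|^4)^{1/2}\le C\kappa K$. Project an output with total variation error $\varepsilon'$ onto the ball of radius $r$ about the origin. Since the projection moves $\omega$ by at most $\|\omega\|^2/r$, the Wasserstein error is at most $2r\sqrt{\varepsilon'}+C\kappa K/r$. Take $r=2C\kappa K/\varepsilon$ and $\varepsilon'=\varepsilon^2/(16r^2)$. This changes $\ell$ only by a constant factor.
\end{proof}

\subsection{The Lower Bound}

We prove Theorem~\ref{th:lower}, with notation local to this subsection. The instance adapts the randomly rotated chain of~\cite{CDHS}. Its links are divided between two distant agents, as in~\cite{AS,Scaman}. The choice is guided by the hardness of optimization under the Polyak--\L ojasiewicz inequality~\cite{YFL}, and by the relation between that inequality and the log-Sobolev inequality at low temperature~\cite{CS}. We need a quantitative form of this relation, which Step 2 proves for our instance.

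\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Step 1: the potential.} Fix three smooth functions. The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\phi\ge0$ has a compactly supported derivative, with $0\le\phi'\le5$ and $\phi'=5$ on $[-1,7]$. The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$.

Let $2\le N\le d/2$, and let $q_1,\dots,q_N\in\R^d$ be orthonormal. Write $z_k=\langle q_k,z\rangle$ and $z_0=2$. With $r=C_2\sqrt N$, define the \emph{links} $S_k$ and the function $f$ by
\[
S_k(z)=\chi(\|z\|/r)\,\psi(z_{k-1})\,\phi(z_k),\qquad f(z)=\frac{\|z\|^2}2-\sum_{k=1}^NS_k(z)+f_0 .
\]
The constant $f_0$ is chosen so that $f(z^*)=0$ at $z^*=5\sum_kq_k$. It does not depend on the $q_k$. Without the cutoff, any sum of distinct links is $O(N)$, has gradient $O(\sqrt N)$, and has a tridiagonal Hessian with bounded entries in the coordinates $z_k$. Hence, with constants independent of $C_2\ge7$,
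\begin{equation}\label{eq:fbounds}
\big|f(z)-\|z\|^2/2\big|\le CN,\qquad\|\nabla f(z)-z\|\le C\sqrt N,\qquad\|\nabla^2f\|\le C .
\end{equation}
When $\|z-z^*\|\le2$, all $z_k$ with $k\geq1$ lie in $[3,7]$ and $\|z\|\le r$. So $f(z)=\|z-z^*\|^2/2$ there. Let $\mathcal B$ be the open unit ball about $z^*$. We claim that, for a large constant $C_2$,
\begin{equation}\label{eq:PL}
\|\nabla f\|\ge1\quad\text{and}\quad\tfrac12\le f\le CN\|\nabla f\|^2\qquad\text{outside }\mathcal B .
\end{equation}

If $\|z\|\ge r$, the gradient bound follows from~\eqref{eq:fbounds}. Suppose that $\|z\|<r$. If $z_k<3$ for some $k\ge1$, take the least such $k$. Then $\psi(z_{k-1})=1$, and $\langle q_k,\nabla f\rangle\le z_k-\phi'(z_k)\le-1$. Otherwise $|\langle q_k,\nabla f\rangle|=|z_k-\phi'(z_k)|\ge|z_k-5|$ for all $k$. The components of $\nabla f(z)$ and $z$ orthogonal to all $q_k$ agree, so $\|\nabla f(z)\|\ge\|z-z^*\|\ge1$.

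The function $f$ is coercive and has no critical point outside $\mathcal B$. Its minimum outside $\mathcal B$ is thus attained on the boundary, where it equals $1/2$. Finally, \eqref{eq:fbounds} gives $f\le\|\nabla f\|^2+CN$. This proves~\eqref{eq:PL}.

\emph{Step 2: the log-Sobolev inequality.} Let $b=C_3d^2$ with $C_3$ large. Let $A_b$ be the value of the density of $\mathcal N(0,I/b)$ at the origin. Put $\nu(dz)=A_be^{-bf(z)}dz$, let $Z$ be its mass, and let $\mu=\nu/Z$. Within distance $2$ of $z^*$, the measure $\nu$ coincides with $\mathcal N(z^*,I/b)$. So $0.99\le\nu(\mathcal B)\le1$. By~\eqref{eq:fbounds} and~\eqref{eq:PL},
\[
\nu(\mathcal B^c)\le A_be^{-(b-1)/2}\int e^{-f}\le b^{d/2}e^{-(b-1)/2+CN}\le0.01 .
\]
Thus $Z\le1.01$ and $\mu(\mathcal B)\ge0.98$.

For a compactly supported Lipschitz function $g$, let $\mathcal E(g)=\int g^2\log\big(g^2/\int g^2d\nu\big)d\nu$. Let $\vartheta$ be an angle that increases linearly in $\|z-z^*\|$, from zero at distance $1$ to a right angle at distance $2$, and is constant on either side. Put $g_1=g\cos\vartheta$ and $g_2=g\sin\vartheta$. The log-sum inequality and a direct computation give
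\[
\mathcal E(g)\le\mathcal E(g_1)+\mathcal E(g_2),\qquad\|\nabla g_1\|^2+\|\nabla g_2\|^2\le\|\nabla g\|^2+3g^2 .
\]
The Gaussian log-Sobolev inequality gives $\mathcal E(g_1)\le\frac2b\int\|\nabla g_1\|^2d\nu$.

For $g_2$, put $w=g_2\,(A_be^{-bf})^{1/2}$. The Euclidean form of the Gaussian inequality~\cite{BGL} states that, for Lebesgue integrals,
\[
\int w^2\log\frac{w^2}{\int w^2}\le\frac2b\int\|\nabla w\|^2+(\log A_b-d)\int w^2 .
\]
Consequently $\mathcal E(g_2)\le\frac2b\int\|\nabla w\|^2+b\int fw^2$. The function $w$ vanishes on $\mathcal B$, and $\Delta f\le Cd\le b/4$. Integration by parts and~\eqref{eq:PL} give
\begin{align*}
\int\|\nabla g_2\|^2d\nu&=\int\|\nabla w\|^2+\int\Big(\frac{b^2}4\|\nabla f\|^2-\frac b2\Delta f\Big)w^2\\
&\ge\int\|\nabla w\|^2+\frac{b^2}8\int\|\nabla f\|^2w^2 .
\end{align*}
Using~\eqref{eq:PL} again, we obtain $\mathcal E(g_2)\le\frac{CN}b\int\|\nabla g_2\|^2d\nu$.

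Since $\Ent_\mu(g^2)=\mathcal E(g)/Z+(\log Z)\,\E_\mu g^2$, for large $C_3$ these bounds combine to
\begin{equation}\label{eq:defective}
\Ent_\mu(g^2)\le\frac{CN}b\,\E_\mu\|\nabla g\|^2+\frac1{10}\,\E_\mu g^2 .
\end{equation}
By approximation, this holds for all Lipschitz $g$. If $\mu(g\ne0)\le1/2$, Jensen's inequality gives $\Ent_\mu(g^2)\ge(\log2)\,\E_\mu g^2$. Applying this and~\eqref{eq:defective} to the positive and negative parts of $g$ minus a median yields $\Var_\mu(g)\le\frac{CN}b\E_\mu\|\nabla g\|^2$. Rothaus' lemma~\cite{BGL} states that
\[
\Ent_\mu(g^2)\le\Ent_\mu\big((g-\E_\mu g)^2\big)+2\Var_\mu(g).
\]
With~\eqref{eq:defective}, it gives $\Ent_\mu(g^2)\le\frac{CN}b\E_\mu\|\nabla g\|^2$.

The potential $bf$ has a $Cb$-Lipschitz gradient. Its condition number is therefore at most $C_4N$ for an absolute $C_4\ge1$. Take $N=\lfloor\kappa/C_4\rfloor$. Give agent $1$ the terms of $bf$ that come from the quadratic, the constant and the odd links. Give agent $m$ the terms that come from the even links, and give the other agents the zero potential. After rescaling to $L=1$, Assumptions~\ref{as:smooth} and~\ref{as:lsi} hold with $\alpha=1/\kappa$ and $G\le C\sqrt{bN}\le Cd^2$.

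\emph{Step 3: each link costs one crossing of the path.} Choose $(q_1,\dots,q_N)$ uniformly at random, and fix the randomness of the protocol. Suppose that the protocol uses fewer than $(N-1)(m-1)$ rounds. \emph{Epoch} $k\geq1$ consists of the local computations made after exactly $i$ rounds, for $(k-1)(m-1)\le i<k(m-1)$. Consider the \emph{truncated} execution, in which the answers to queries in epoch $k$ omit all links with index greater than $k$. We enforce the limits on queries and rounds in this execution too.

Fix $2\le k\le N$. In the truncated execution, nothing before epoch $k$ depends on $q_k,\dots,q_N$. Before epoch $k$, the vector $q_{k-1}$ enters only through link $k-1$, and only during epoch $k-1$. That link is held at distance $m-1$ from the owner of link $k$. Hence everything that the owner of link $k$ does before epoch $k$ is a function of $q_1,\dots,q_{k-2}$.

Given these vectors, $q_{k-1}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the standard bound on spherical caps, each query $z$ made by the owner of link $k$ before epoch $k$ satisfies
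\[
\Prob\big(\|z\|\le2r\text{ and }\langle q_{k-1},z\rangle\ge1\big)\le e^{-d/(16r^2)}=e^{-cd/N}.
\]
Outside this event, $S_k$ and its gradient vanish at $z$. So, except with probability $QNe^{-cd/N}$, no omission changes an answer, and the true and truncated executions agree.

The truncated output is produced before epoch $N$, so it is a function of $q_1,\dots,q_{N-1}$. Every point of $\mathcal B$ has $\|z\|\le2r$ and $\langle q_N,z\rangle\ge4$. The truncated output therefore lies in $\mathcal B$ with probability at most $e^{-cd/N}$. The true output lies in $\mathcal B$ with probability at most $(QN+1)e^{-cd/N}$, which is at most $1/10$ by the assumption on $d$.

Averaging over the randomness of the protocol, we find a fixed choice of $q_1,\dots,q_N$ for which the output lies in $\mathcal B$ with probability at most $1/10$. Since $\mu(\mathcal B)\ge0.98$, the total variation error on this instance exceeds $1/2$. Hence at least $(N-1)(m-1)\ge c\kappa m$ rounds are necessary.
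\end{proof}

\end{document}
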